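# Minimax Rates for Multidimensional Scaling of Hölder Densities under the $L_2$ and Rényi Divergences

Claude

*Autonomous unpublished manuscript*

## Abstract

A standard way to explore a collection of distributions is to estimate their pairwise divergences and apply multidimensional scaling (MDS). We determine how many samples this task requires. We observe $T$ points from each of $n$ unknown $s$-Hölder densities on $[0,1]^d$, bounded away from zero, and assume that the MDS matrix has an eigengap at the target dimension. We do not assume that the densities lie on a low-dimensional family.

For the $L_2$ divergence, the minimax error of the embedded coordinates is of order $T^{-1/2}+(nT^2)^{-2s/(4s+d)}$, so enough groups remove the curse of dimensionality. For Rényi divergences of order $\alpha\in(0,1)$ it is $T^{-1/2}+T^{-4s/(4s+d)}$, however many groups there are.

When $n$ is at most polynomial in $T$, the variance captured by the Rényi embedding and the average Rényi divergence both have minimax rate
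$$\max_{m\ge1}\,(nT^m)^{-\frac{ms}{2ms+(m-1)d}}.$$
Only $m=1,2$ matter in classical functional estimation. Here each $m\ge2$ determines the rate in some range of $n$, so there are infinitely many phase transitions. These rates are exact up to constant factors.

## 1 Introduction

Suppose that a laboratory measures $T$ cells from each of $n$ tissue samples. Each tissue has its own distribution of measurements, and we would like a map with one point per tissue on which similar distributions lie close together. How large must $T$ be for the map to be accurate? Does it help to have more tissues? How well can we tell how much of the variation the map displays?

Póczos, Xiong and Schneider (2011) proposed to draw such maps by estimating $L_2$ or Rényi divergences between the groups and passing them to multidimensional scaling. They treated clustering, classification and anomaly detection in the same way, and closed by asking for the sample complexity of these tasks. We answer that question for classical MDS.

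For two groups the problem is well understood. The benchmark rate for smooth integral functionals of $s$-Hölder densities is $T^{-1/2}+T^{-4s/(4s+d)}$ (Bickel and Ritov, 1988, Birgé and Massart, 1995, Laurent, 1996, Kerkyacharian and Picard, 1996). Krishnamurthy et al. (2014) proved this lower bound for Rényi divergences and attained it for $s>d/4$. Singh and Póczos (2016) and Berrett and Samworth (2023) analyzed nearest neighbor estimators.

Other work considers many groups but different targets. Póczos et al. (2013) and Szabó et al. (2016) bounded the risk of regression on distributions. Kneip and Utikal (2001) and Petersen and Müller (2016) studied principal components of estimated densities, and Arias-Castro and Qiao (2022) developed MDS for functional data. Vishwanath and Arias-Castro (2025) obtained minimax rates for MDS when noisy dissimilarities between Euclidean points are observed directly. To our knowledge, minimax rates in both $n$ and $T$ were not known for embedding sampled distributions.

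It is natural to expect that a map is as accurate as the divergences it is made from, and that averaging over $n$ groups gains a factor $\sqrt n$. Both expectations can fail. Our contributions, for Hölder densities bounded away from zero and under an eigengap condition, are the following.

(i) We find the minimax rate of the coordinates for every $n$. The $L_2$ embedding reaches the rate $T^{-1/2}$ exactly when $n\gtrsim T^{d/(4s)-1}$. The rate of the Rényi embedding does not improve with $n$.

(ii) For $n$ at most polynomial in $T$, we find the minimax rates of the embedded variance and of the average divergence. For Rényi divergences these rates have infinitely many phases. In the $m$th phase, the hardest alternatives can be told apart only through $m$ observations of one group falling very close together.

(iii) In the same range of $n$, we give one estimator and one risk bound for all smooth functions of the divergence matrix that satisfy a bounded influence condition.

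Our tools have well-known ancestors. Taylor expansion with sample splitting appears in Nemirovski (2000); see Chang and Kuchibhotla (2026) for recent developments. Truncating higher-order terms at unequal resolutions appears in Kerkyacharian and Picard (1996) and Robins et al. (2008). The lower bounds use random bumps (Ingster, 1987) and moment matching (Lepski et al., 1999, Cai and Low, 2011, Goldenshluger and Lepski, 2020).

Section 2 defines the problem. Section 3 presents the estimators and the main theorems. Sections 4 and 5 prove the upper and lower bounds, and Section 6 concludes.

## 2 Formal Problem Definition

Fix $s>0$ and $0<a<1<L$. Let $\Sigma$ be the set of densities on $[0,1]^d$ that are at least $a$ and have $s$-Hölder norm at most $L$. We observe $T$ i.i.d. points from each component of $f=(f_1,\dots,f_n)\in\Sigma^n$, independently across groups.

**Definition 1** (Divergences). *The dissimilarity $\Delta(p,q)$ is one of the following:*

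- *the squared $L_2$ divergence $\int(p-q)^2$;*
- *the symmetrized Rényi divergence $\frac12\{R_\alpha(p\|q)+R_\alpha(q\|p)\}$, where $\alpha\in(0,1)$ and $R_\alpha(p\|q)=\frac1{\alpha-1}\log\int p^\alpha q^{1-\alpha}$;*
- *the squared Hellinger distance $\int(\sqrt p-\sqrt q)^2$.*

*We say that the last two are of Rényi type.*

In each case the matrix $\Delta_{ij}=\Delta(f_i,f_j)$ has the form
$$\Delta_{ij}=h(A_{ii})+h(A_{jj})-h(A_{ij})-h(A_{ji}),\qquad A_{ij}=A(f)_{ij}\doteq\int\phi(f_i,f_j)\,dx. \tag{1}$$
For $L_2$ we take $\phi(y,z)=yz$ and $h(y)=y$. For the Rényi divergence we take $\phi(y,z)=y^\alpha z^{1-\alpha}$ and $h(y)=\log y/(2-2\alpha)$. For the Hellinger distance we take $\phi(y,z)=\sqrt{yz}$ and $h(y)=y$, and put $\alpha=1/2$.

**Definition 2** (Classical MDS). *Let $J=I-\mathbf 1\mathbf 1^\top/n$. Let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues, and $v_1,\dots,v_n$ orthonormal eigenvectors, of*
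$$B\doteq-\frac1{2n}J\Delta J=\frac1{2n}J\big(h(A)+h(A)^\top\big)J,$$
*where $h$ acts entrywise. The $r$-dimensional embedding consists of the rows $Z_i$ of $Z=\sqrt n\,(\sqrt{\lambda_1}v_1,\dots,\sqrt{\lambda_r}v_r)$. Its Gram matrix is $\Gamma=ZZ^\top$. The embedded variance and the average divergence are*
$$\Lambda\doteq\lambda_1+\dots+\lambda_r,\qquad \bar\Delta\doteq n^{-2}\sum_{i,j}\Delta_{ij}=2\operatorname{tr}B.$$

Thus $\Delta$ plays the role of a squared distance. Fix $r\ge1$ and $\kappa>0$, and let
$$\mathcal F=\{f\in\Sigma^n:\ \lambda_r\ge\kappa,\ \lambda_r-\lambda_{r+1}\ge\kappa\}.$$
On $\mathcal F$ the embedding is defined up to an orthogonal matrix $O$. The minimax risks of $Z$ and of a real statistic $\Theta$ are
$$\mathcal R(Z)=\inf_{\hat Z}\sup_{\mathcal F}\Big(\mathbb E\min_O\tfrac1n\|\hat Z-ZO\|_F^2\Big)^{1/2},\qquad \mathcal R(\Theta)=\inf_{\hat\Theta}\sup_{\mathcal F}\big(\mathbb E(\hat\Theta-\Theta)^2\big)^{1/2}.$$

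For $N\ge1$ define
$$\varepsilon_m(N)\doteq(NT^m)^{-\frac{ms}{2ms+(m-1)d}},\qquad \varepsilon(N)\doteq\max_{m\ge1}\varepsilon_m(N).$$
In particular $\varepsilon_1(N)=(NT)^{-1/2}$ and $\varepsilon_2(N)=(NT^2)^{-2s/(4s+d)}$. Since $\varepsilon_m(1)$ decreases for $m\ge2$, we have $\varepsilon(1)\asymp T^{-1/2}+T^{-4s/(4s+d)}$.

The constants $c,C$ and those implicit in $\asymp$ and $O(\cdot)$ may depend on all fixed parameters, but never on $n$ or $T$. Throughout, $T$ is larger than such a constant.

## 3 The Estimators

### 3.1 Regular Statistics

We write $e=(e(1),e(2))$ for an ordered pair of groups and $\partial_e$ for differentiation with respect to $A_e$. We write $e\ni i$ if $i$ is an endpoint of $e$.

**Definition 3** (Regular statistics). *Let $\phi\in C^\infty((0,\infty)^2)$, $\mathcal G\subset\Sigma^n$, $1\le N_1\le n$ and $N_1\le N_2\le n^2$. Let $\mathcal U$ be the set of matrices at entrywise distance less than a fixed $\rho>0$ from $A(\mathcal G)$. The statistic $\Theta(f)=F(A(f))$ is $(N_1,N_2)$-regular on $\mathcal G$ if $F$ is smooth on $\mathcal U$, $|F|\le C_0$, and for every $k\ge1$ the quantities*
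$$\mu_k(e)\doteq\sum_{e_2,\dots,e_k}|\partial_e\partial_{e_2}\cdots\partial_{e_k}F|$$
*satisfy, everywhere on $\mathcal U$,*
$$\sum_e\mu_k(e)\le C_k,\qquad \max_i\sum_{e\ni i}\mu_k(e)\le\frac{C_k}{N_1},\qquad \max_e\mu_k(e)\le\frac{C_k}{N_2}. \tag{2}$$

In words, one group has influence $O(1/N_1)$ and one pair has influence $O(1/N_2)$. We treat $\rho$ and the $C_k$ as fixed parameters.

### 3.2 Construction

Assume that $n\le T^\gamma$ for a fixed $\gamma$. We expand $\Theta$ around a coarse pilot estimate and split each factor of the expansion by resolution. A term is kept only when its noise is smaller than its largest possible size.

Let $\Pi_\ell$ be the orthogonal projection onto the functions that are polynomials of degree at most $\lfloor s\rfloor$ on each dyadic cube of side $2^{-\ell}$. Then $\|p-\Pi_\ell p\|_\infty\le C2^{-\ell s}$ for $p\in\Sigma$. The kernels of $\Pi_\ell$ and of $\Pi_\ell-\Pi_{\ell-1}$ are symmetric and satisfy
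$$|\mathcal K_\ell(x,y)|\le C2^{\ell d},\qquad \sup_y\int|\mathcal K_\ell(x,y)|\,dx\le C. \tag{3}$$

Choose $\ell_0$ with $2^{\ell_0(2s+d)}\asymp\sqrt T$, and let $M=\lceil(\gamma+1)(2s+d)/s\rceil$. Split each group into parts $0,1,\dots,M$ of size $\lfloor T/(M+1)\rfloor$. The pilot $\hat f_i$ is $\Pi_{\ell_0}$ applied to the empirical measure of part $0$. Then $f_i-\hat f_i=\sum_{\ell\ge\ell_0}\delta_{i,\ell}$, where
$$\delta_{i,\ell_0}=\Pi_{\ell_0}f_i-\hat f_i,\qquad \delta_{i,\ell}=(\Pi_\ell-\Pi_{\ell-1})f_i\quad(\ell>\ell_0).$$
Replacing $f_i$ by the empirical measure of part $t\ge1$ gives an estimate $\hat\delta^t_{i,\ell}$ that is unbiased given the pilot. We write $\delta_\ell$ and $\hat\delta^t_\ell$ for the corresponding $n$-tuples.

A *pattern* $\pi$ of order $m$ is a partition of the *slots* $\{1,\dots,m\}$ into blocks $I_1,\dots,I_k$, together with a *side* $\sigma(t)\in\{1,2\}$ for each slot $t$. By the chain rule, $D^m\Theta(\hat f)=\sum_\pi\Theta_\pi$, where
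$$\Theta_\pi[g^1,\dots,g^m]=\sum_{e_1,\dots,e_k}\partial_{e_1}\cdots\partial_{e_k}F(A(\hat f))\prod_{b=1}^k\int\phi_b(\hat f_{e_b(1)},\hat f_{e_b(2)})\prod_{t\in I_b}g^t_{e_b(\sigma(t))}\,dx \tag{4}$$
and $\phi_b=\big(\prod_{t\in I_b}\partial_{\sigma(t)}\big)\phi$.

For a vector $\ell$ of levels, let $|\ell|$ be the sum of its entries and let $\ell_S$ be its restriction to a set $S$ of slots. Put $G(\ell)=|\ell|-\max_t\ell_t$, with $G=0$ for the empty vector. For nonempty $S$, let $N_S=N_2$ if $S$ contains two slots of the same block with different sides, and $N_S=N_1$ otherwise. Define
$$V_S(\ell)=(N_ST^{|S|})^{-1/2}\prod_{b=1}^k2^{d\,G(\ell_{S\cap I_b})/2},$$
$$\mathcal L_\pi=\big\{\ell\in\{\ell_0,\ell_0+1,\dots\}^m:\ V_S(\ell)\le2^{-s|\ell_S|}\text{ for all }S\ne\emptyset\big\}.$$
The set $\mathcal L_\pi$ is finite. Since $G$ is nondecreasing in each entry, lowering a coordinate toward $\ell_0$ keeps a vector in $\mathcal L_\pi$. Our estimator is
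$$\hat\Theta=\Theta(\hat f)+\sum_{m=1}^M\frac1{m!}\sum_{\pi\text{ of order }m}\ \sum_{\ell\in\mathcal L_\pi}\Theta_\pi[\hat\delta^1_{\ell_1},\dots,\hat\delta^m_{\ell_m}], \tag{5}$$
clipped to $[-C_0,C_0]$. We set $\hat\Theta=0$ if some $\hat f_i$ leaves $[a/2,2L]$ or if $A(\hat f)\notin\mathcal U$.

### 3.3 Main Theorems

**Theorem 4** (Regular statistics). *Let $n\le T^\gamma$ and let $\Theta$ be $(N_1,N_2)$-regular on $\mathcal G$. Then the root mean squared error of (5) is at most $C\varepsilon(N_1)$, uniformly on $\mathcal G$. If $\phi(y,z)=yz$, it is at most $C\{\varepsilon_1(N_1)+\varepsilon_2(N_2)\}$.*

In the next two theorems $0<\kappa\le\kappa_0$, where $\kappa_0>0$ depends only on $d,s,a,L,r$ and the divergence. The upper bounds hold for every $\kappa>0$.

**Theorem 5** (Coordinates). *For every $n\ge r+1$,*
$$\mathcal R(Z)\asymp\begin{cases}T^{-1/2}+(nT^2)^{-2s/(4s+d)}&\text{for the }L_2\text{ divergence},\\[2pt] T^{-1/2}+T^{-4s/(4s+d)}&\text{for divergences of Rényi type}.\end{cases}$$

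**Theorem 6** (Embedded variance and average divergence). *Let $r+1\le n\le T^\gamma$ for a fixed $\gamma$. For divergences of Rényi type,*
$$\mathcal R(\Lambda)\asymp\mathcal R(\bar\Delta)\asymp\max_{m\ge1}\,(nT^m)^{-\frac{ms}{2ms+(m-1)d}}.$$
*For the $L_2$ divergence,*
$$\mathcal R(\Lambda)\asymp(nT)^{-1/2}+(nT)^{-4s/(4s+d)},\qquad \mathcal R(\bar\Delta)\asymp(nT)^{-1/2}+(nT^2)^{-2s/(4s+d)}.$$

Comparing exponents shows that $\varepsilon_{m+1}(n)\ge\varepsilon_m(n)$ if and only if
$$\frac{\log n}{\log T}\ \ge\ \gamma_m\doteq m^2-m-1+2m(m+1)\frac sd .$$
The thresholds $4s/d-1,\ 1+12s/d,\ 5+24s/d,\dots$ increase to infinity. Hence each order $m\ge2$ alone determines the Rényi rate when $\log n/\log T$ lies in $(\gamma_{m-1},\gamma_m)$.

## 4 Upper Bound Proofs

### 4.1 Proof of Theorem 4

Apply Bernstein's inequality to the finitely many polynomial coefficients on each cube. It gives $\max_i\|\hat f_i-\Pi_{\ell_0}f_i\|_\infty\le2^{-\ell_0s}$, except on an event of probability at most $CnTe^{-c\sqrt T}$. Since $n\le T^\gamma$ and the estimator is bounded, this event is negligible. From now on we condition on a pilot outside it, so that $\|\delta_{i,\ell}\|_\infty\le C2^{-\ell s}$ for all $i$ and $\ell\ge\ell_0$.

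Along the segment from $\hat f$ to $f$, all functions take values in $[a/2,2L]$ and $A$ stays in $\mathcal U$. By (2) and (4), on this segment
$$|D^m\Theta[g^1,\dots,g^m]|\le C\prod_t\max_i\|g_i^t\|_\infty, \tag{6}$$
and the same bound holds for each $\Theta_\pi$. Taylor's formula therefore gives
$$\Theta(f)=\Theta(\hat f)+\sum_{m=1}^M\frac1{m!}\sum_\pi\sum_\ell\Theta_\pi[\delta_{\ell_1},\dots,\delta_{\ell_m}]+O\big((nT)^{-1/2}\big), \tag{7}$$
where the term indexed by $\ell$ is $O(2^{-s|\ell|})$.

There are boundedly many patterns, so we fix one. Write $\hat\delta^t_\ell=\delta_\ell+U^t_\ell$. Let $Y_S(\ell)$ be the value of $\Theta_\pi$ with $U^t_{\ell_t}$ in the slots $t\in S$ and $\delta_{\ell_t}$ in the others.

**Lemma 7** (Noise of one term). *For $S\neq\emptyset$, we have $(\mathbb EY_S(\ell)^2)^{1/2}\le CV_S(\ell)\,2^{-s|\ell_{S^c}|}$.*

*Proof.* First fix $e_1,\dots,e_k$ in (4). The $k$ integrals are independent, because different slots use different parts of the data.

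Consider a block with $S_b\doteq S\cap I_b\ne\emptyset$. Its integral is a multisample average of the kernel
$$H\big((x_t)_{t\in S_b}\big)=\int W(x)\prod_{t\in S_b}\mathcal K_{\ell_t}(x,x_t)\,dx,$$
centered in every variable. Here $W$ collects the nonrandom factors, and $\|W\|_\infty\le C2^{-s|\ell_{I_b\setminus S}|}$. The second moment of the integral is thus at most $CT^{-|S_b|}\mathbb EH^2$.

By (3) and the boundedness of the densities, $\mathbb E|H|\le C\|W\|_\infty$. Integrating the finest kernel and bounding the others by their suprema gives $\|H\|_\infty\le C\|W\|_\infty2^{dG(\ell_{S_b})}$. Hence $\mathbb EH^2\le C\|W\|_\infty^22^{dG(\ell_{S_b})}$. A block that does not meet $S$ contributes a nonrandom factor $O(2^{-s|\ell_{I_b}|})$. So the product of the $k$ integrals has second moment at most $CN_SV_S(\ell)^22^{-2s|\ell_{S^c}|}$.

Now sort the tuples $(e_1,\dots,e_k)$ by the vector $\mathbf i=(i_t)_{t\in S}$ of groups that they assign to the slots in $S$. Terms with different vectors are orthogonal. Indeed, if $i_t\ne i'_t$, the first term is linear in the centered noise from part $t$ of group $i_t$, and the second does not depend on that part.

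Let $\omega(\mathbf i)$ be the sum of $|\partial_{e_1}\cdots\partial_{e_k}F|$ over the tuples with vector $\mathbf i$. The vector fixes an endpoint of some pair. It fixes a whole pair if $S$ contains slots of both sides in one block. So (2) gives $\omega(\mathbf i)\le C/N_S$ and $\sum_{\mathbf i}\omega(\mathbf i)\le C$, whence $\sum_{\mathbf i}\omega(\mathbf i)^2\le C/N_S$. Minkowski's inequality for each $\mathbf i$ and orthogonality across them finish the proof. ∎

**Lemma 8** (Summation over resolutions). *For fixed $m\ge2$ and all $N\ge1$,*
$$\sum_{\ell\in\mathbb N_0^m}\min\big\{2^{-s|\ell|},\ (NT^m)^{-1/2}2^{dG(\ell)/2}\big\}\le C\varepsilon_m(N).$$

*Proof.* Write $\ell=\ell'+t\mathbf 1$ with $\min\ell'=0$, and put $q=\max\ell'$. Then $G(\ell)\le(1-1/m)|\ell|-q/m$. The summand is therefore at most
$$\min\big\{2^{-s|\ell|},\ w\,2^{d(m-1)|\ell|/(2m)}\big\},\qquad w=(NT^m)^{-1/2}2^{-dq/(2m)}.$$
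As $t$ grows, the first expression decreases geometrically and the second increases geometrically. The sum over $t$ is at most $C$ times their value at the crossing point, which is $w^{2ms/(2ms+(m-1)d)}=\varepsilon_m(N)2^{-cq}$. This is summable over $\ell'$. ∎

We now compare (5) with (7). Their difference consists of the omitted terms and the noise terms $Y_S(\ell)$ with $\ell\in\mathcal L_\pi$. We charge each omitted $\ell$ to a set $S$ for which $V_S(\ell)>2^{-s|\ell_S|}$.

*Sets with one slot.* For $S=\{t\}$ we have $V_S=\varepsilon_1(N_1)$. The omitted terms charged to $S$ sum geometrically to $O(\varepsilon_1(N_1))$. For the noise, fix the other levels and sum over $\ell_t$ first. The allowed values form an interval starting at $\ell_0$, so the kernels telescope to the kernel of a single projection, which satisfies (3). The proof of Lemma 7 bounds the root mean square of this sum by $C\varepsilon_1(N_1)2^{-s|\ell_{S^c}|}$. Summing over the other levels gives $O(\varepsilon_1(N_1))$.

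*Sets with at least two slots.* Use Lemma 7 and sum over $\ell_{S^c}$. The omitted terms and the noise terms together contribute at most $CQ_S$, where
$$Q_S=\sum_{\ell_S}\min\{2^{-s|\ell_S|},V_S(\ell)\}.$$
We have $N_S\ge N_1$ and $\sum_bG(\ell_{S\cap I_b})\le G(\ell_S)$. So Lemma 8 gives $Q_S\le C\varepsilon_{|S|}(N_1)$, which proves the first claim.

*The bilinear case.* If $\phi(y,z)=yz$, then $\Theta_\pi=0$ unless each block is a single slot or two slots with different sides. For $|S|\ge2$ there are three possibilities.

- $S$ contains no two-slot block. Then $V_S\le N_1^{-1/2}T^{-1}$, so $Q_S\le CN_1^{-1/2}T^{-1}(\log T)^{M}\le C\varepsilon_1(N_1)$.
- $S$ is a two-slot block. Then $N_S=N_2$, and Lemma 8 gives $Q_S\le C\varepsilon_2(N_2)$.
- $S$ properly contains a two-slot block. Then $V_S\le(N_2T^3)^{-1/2}2^{d|\ell_S|/4}$, so $Q_S\le C(N_2T^3)^{-2s/(4s+d)}(\log T)^M\le C\varepsilon_2(N_2)$.

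This proves Theorem 4. ∎

### 4.2 Regularity of Multidimensional Scaling

**Lemma 9.** *For every divergence in Definition 1 and every $n\ge r+1$, the statistic $\bar\Delta$ is $(n,n)$-regular on $\Sigma^n$. On $\mathcal F$, the statistic $\Lambda$ is $(n,n^2)$-regular and each entry $\Gamma_{uv}$ is $(1,n)$-regular.*

*Proof.* By the chain rule, the bounds (2) are preserved under an entrywise map with bounded derivatives. So we may differentiate with respect to the entries of $h(A)$. The first claim follows from $\bar\Delta=2n^{-1}\sum_ih(A_{ii})-2n^{-2}\sum_{i,j}h(A_{ij})$.

The entries of $B$ are $O(1/n)$. For small $\rho$, both $\lambda_r$ and $\lambda_r-\lambda_{r+1}$ are at least $\kappa/2$ on $\mathcal U$. At a given point of $\mathcal U$, take a contour of bounded length that encloses exactly $\lambda_1,\dots,\lambda_r$ and stays at distance at least $\kappa/4$ from the spectrum. The eigenvalue $0$ lies outside it. Let $R=(z-B)^{-1}$, and let $\oint$ include the factor $1/(2\pi\sqrt{-1})$. Then
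$$\Lambda=\oint z\operatorname{tr}R\,dz,\qquad \Gamma=n\oint zR\,dz. \tag{8}$$

We have $R=I/z+B/z^2+BRB/z^2$, and the rows of $B$ have norm $O(n^{-1/2})$. Therefore
$$\text{each of }R,\ RJ,\ JR,\ JRJ\text{ equals }I/z\text{ plus a matrix with entries }O(1/n). \tag{9}$$
In particular $\Lambda$ and $\Gamma_{uv}$ are bounded. The entries of the matrices in (9) are at most $C\Omega_{ij}$ in modulus, where $\Omega_{ij}=1\{i=j\}+1/n$. The matrix $\Omega$ has row sums $2$ and total sum $2n$.

Let $\mathbf 1_i$ be the $i$th coordinate vector. The derivative of $B$ with respect to the entry $e=(i,j)$ is $E_e=J(\mathbf 1_i\mathbf 1_j^\top+\mathbf 1_j\mathbf 1_i^\top)J/(2n)$.

The $k$th derivatives of $\Lambda$ are sums, over orderings of the pairs, of terms $\oint\operatorname{tr}(RE_{e_1}\cdots RE_{e_k})\,dz$. For $k=1$ the part $I/z$ integrates to zero, and what remains is $O(n^{-2})$. For $k\ge2$, each ordering and orientation of the pairs $(i_b,j_b)$ contributes at most
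$$Cn^{-k}\,\Omega_{j_1i_2}\Omega_{j_2i_3}\cdots\Omega_{j_ki_1}.$$
Summing with one pair fixed gives $O(n^{-k}n^{k-2})$. Thus $\mu_k(e)\le C_k/n^2$ for all $k$, which implies all of (2).

The $k$th derivatives of $\Gamma_{uv}$ are sums of terms $n\oint z(RE_{e_1}R\cdots E_{e_k}R)_{uv}\,dz$. Each ordering and orientation contributes at most
$$Cn^{1-k}\,\Omega_{ui_1}\Omega_{j_1i_2}\cdots\Omega_{j_{k-1}i_k}\Omega_{j_kv}.$$
The sum over all pairs is $O(1)$. For $k\ge2$, the sum with one pair fixed is $O(1/n)$. For $k=1$, the product of the two parts $I/z$ integrates to zero, and what remains is $O(1/n)$ by (9). ∎

Since $B=-J\Delta J/(2n)$, the same bounds hold for derivatives with respect to the entries of $\Delta$.

### 4.3 Upper Bounds in Theorems 5–6

Theorem 4 and Lemma 9 give all the upper bounds of Theorem 6.

For Theorem 5 it suffices to estimate $\Gamma$ at the stated rate in the norm $n^{-1}\|\cdot\|_F$. To see this, let $\hat Z\hat Z^\top$ be a positive semidefinite matrix of rank at most $r$ nearest to an estimate $\hat\Gamma$. Then $\|\hat Z\hat Z^\top-\Gamma\|_F\le2\|\hat\Gamma-\Gamma\|_F$. Lemma 5.4 of Tu et al. (2016) states that for $n\times r$ matrices
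$$\min_O\|\hat Z-ZO\|_F^2\le\frac{\|\hat Z\hat Z^\top-ZZ^\top\|_F^2}{2(\sqrt2-1)\,\sigma_r(Z)^2},$$
where $\sigma_r(Z)$ is the smallest singular value of $Z$. Here $\sigma_r(Z)^2=n\lambda_r\ge n\kappa$.

If $n\le T^{2+d/(2s)}$, we apply Theorem 4 to each entry $\Gamma_{uv}$. This gives $\varepsilon(1)$ in general and $\varepsilon_1(1)+\varepsilon_2(n)$ for $L_2$, as required.

For larger $n$ we use a simpler estimator. Given a symmetric estimate $\hat B$, form $\hat\Gamma$ from its top $r$ eigenpairs. Then $\|\hat\Gamma-\Gamma\|_{\rm op}\le Cn\|\hat B-B\|_{\rm op}$. This follows from (8) and the resolvent identity if $\|\hat B-B\|_{\rm op}\le\kappa/8$, and from $\|B\|_{\rm op}\le C$ otherwise. As $\hat\Gamma-\Gamma$ has rank at most $2r$, the bound also holds for its Frobenius norm. It remains to estimate $B$.

For divergences of Rényi type, estimate each $\Delta_{ij}$ by applying Theorem 4 to those two groups alone. This gives $\mathbb E\|\hat B-B\|_F^2\le C\varepsilon(1)^2$.

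For $L_2$, choose $\ell$ with $2^{\ell d}\asymp T^{d/(4s)}$. Project the empirical measures of the two halves of group $i$ to get $\Pi_\ell f_i+U_i$ and $\Pi_\ell f_i+U_i'$, and put $\hat A_{ij}=\langle\Pi_\ell f_i+U_i,\Pi_\ell f_j+U'_j\rangle$. By orthogonality the bias of each entry is $O(2^{-2\ell s})=O(T^{-1/2})$. Since $\mathbb E\langle U_i,g\rangle^2\le C\|g\|_2^2/T$, the terms linear in the noise have variance $O(1/T)$. Also $\|U_i\|_2^2\le C2^{\ell d}$, so bounding the centered sum in Hilbert–Schmidt norm gives
$$\mathbb E\Big\|\sum_iU_i\otimes U_i\Big\|_{\rm op}\le Cn/T+C\sqrt n\,2^{\ell d}\le Cn/T.$$
By independence of the halves, the matrix $(\langle U_i,U_j'\rangle)$ has mean squared operator norm $O(n^2/T^2)$. Hence the matrix $\hat B$ built from $\hat A$ satisfies $\mathbb E\|\hat B-B\|_{\rm op}^2\le C/T$. ∎

## 5 Lower Bound Proofs

### 5.1 The Base Configuration

Take $r+1$ disjointly supported translates $\chi_0,\dots,\chi_r$ of a smooth function with integral zero, such that $\chi_0$ is a negative constant on some cube $Q$. Choose the amplitude so small that the densities $p_k=1+\chi_k$ satisfy the constraints of $\Sigma$ strictly. By symmetry, $\Delta(p_k,p_{k'})$ has the same value $\Delta_0>0$ for all $k\ne k'$.

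Divide the groups into classes $\mathcal C_0,\dots,\mathcal C_r$ whose sizes differ by at most one. Let $\mathcal C_0$ be a smallest class, so its size $n_0$ satisfies $n/(2r+2)\le n_0\le n/2$. In the *base configuration*, the groups in $\mathcal C_k$ have density $p_k$. On $Q$ the density of group $j$ is then a constant $y_j$. It equals some $y_*<1$ for $j\in\mathcal C_0$ and equals $1$ otherwise.

In this configuration $B=\frac{\Delta_0}{2n}J\big(\sum_k\mathbf 1_{\mathcal C_k}\mathbf 1_{\mathcal C_k}^\top\big)J$. It has rank $r$, and $\lambda_r\ge\Delta_0/(4r+4)\doteq2\kappa_0$. All perturbations below are $o(1)$ in the supremum norm as $T\to\infty$, so they preserve the eigenvalue conditions of $\mathcal F$.

**Lemma 10** (Effect of one group). *Let $i\in\mathcal C_0$ and $w\in\mathbb R^n$ with $w_i=0$. Let $\bar w_0$ and $\bar w_1$ be the means of $w$ on $\mathcal C_0$ and on its complement, and assume $\bar w_1\ge\bar w_0$. At the base configuration, move $\Delta$ in the direction $\mathbf 1_iw^\top+w\mathbf 1_i^\top$. The derivatives of $n\Lambda$, $n\bar\Delta$ and $\Gamma_{ii}$ are all at least*
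$$\tfrac14(\bar w_1-\bar w_0)+2\min(\bar w_0,0).$$

*Proof.* Let $P_{\mathcal C}$ be the matrix that averages within classes. The projection onto the range of $B$ is $P=P_{\mathcal C}-\mathbf 1\mathbf 1^\top/n$. Since $B$ has rank $r$, differentiating (8) gives
$$\Lambda'=\operatorname{tr}(PB'),\qquad \Gamma'=n\{B'-(I-P)B'(I-P)\}.$$
Let $\bar w$ be the mean of $w$. Using $J(I-P)=I-P_{\mathcal C}$, we obtain
$$n\Lambda'=\bar w-\bar w_0,\qquad n\bar\Delta'=2\bar w,\qquad \Gamma_{ii}'=\Big(1-\frac1n\Big)(\bar w-\bar w_0)+\Big(\frac1{n_0}-\frac1n\Big)\bar w_0.$$
Finally, $\bar w-\bar w_0=(1-n_0/n)(\bar w_1-\bar w_0)\ge(\bar w_1-\bar w_0)/2$. ∎

We use two reductions.

*Two priors.* Suppose that two priors on $\mathcal F$ give data laws with Kullback–Leibler divergence at most $1/8$. Suppose also that the two means of $\Theta$ differ by $\theta$, and that both variances are at most $\theta^2/256$. By the inequalities of Pinsker and Chebyshev, for any estimator the two probabilities of an error of at least $\theta/4$ sum to at least $5/8$. So the Bayes mean squared error under the equal mixture is at least $c\theta^2$.

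*From $Z$ to $\Gamma_{ii}$.* We have $\Gamma_{ii}=|Z_i|^2\le C_0$. Thus $\min(|\hat Z_i|^2,C_0)$ estimates $\Gamma_{ii}$ with error at most $C|\hat Z_i-Z_iO|$, for every orthogonal $O$. Since $n_0\asymp n$, to prove $\mathcal R(Z)\ge c\theta$ it suffices to find one prior under which every $\Gamma_{ii}$, $i\in\mathcal C_0$, has Bayes mean squared error at least $c\theta^2$. Our priors give each $i\in\mathcal C_0$ an independent fair sign $\zeta_i$. When bounding the error for $\Gamma_{ii}$, we may reveal the other signs.

Below, $c_0$ is a sufficiently small constant.

### 5.2 The Parametric Terms

Let $g=r^{-1}\sum_{k\ge1}p_k-p_0$, and move one density $f_i$, $i\in\mathcal C_0$, in the direction $g$. The derivative of $\Delta_{ij}$ is zero for $j\in\mathcal C_0$. Each $\Delta(\cdot,p_k)$ is convex, and $\Delta(p_0+g,p_k)\le(1-1/r)\Delta_0$ for $k\ge1$. So the derivative of $\Delta_{ij}$ is at most $-\Delta_0/r$ for $j\notin\mathcal C_0$. Lemma 10, applied to the opposite direction, shows that the derivatives of $n\Lambda$, $n\bar\Delta$ and $\Gamma_{ii}$ are at most $-c$. Second derivatives of $\Lambda$, $\bar\Delta$ and $\Gamma_{ii}$ are bounded as in (6).

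Moving all densities in $\mathcal C_0$ by $c_0(nT)^{-1/2}g$ therefore changes $\Lambda$ and $\bar\Delta$ by order $(nT)^{-1/2}$. The Kullback–Leibler divergence is $O(c_0^2)$, so both risks are at least $c(nT)^{-1/2}$.

For the coordinates, move $f_i$ by $c_0T^{-1/2}g$ exactly when $\zeta_i=1$. Given the other signs, flipping $\zeta_i$ changes $\Gamma_{ii}$ by order $T^{-1/2}$, and the divergence is again $O(c_0^2)$. Hence $\mathcal R(Z)\ge cT^{-1/2}$.

### 5.3 Mixtures of Bumps

Let $\psi=\psi^{(1)}-(\psi^{(2)}+\psi^{(3)})/2$, where the $\psi^{(k)}$ are disjointly supported translates of a nonzero smooth $[0,1]$-valued bump inside the unit cube. Then $\int\psi=0$, and $\int\psi^m>0$ for every $m\ge2$.

Divide $Q$ into $K$ congruent cubic cells, and let $\psi_z$ be $\psi$ transported to cell $z$. We add $\sum_z\xi_{jz}\psi_z$ to the base density of group $j$, where
$$|\xi_{jz}|\le8\eta,\qquad \eta=c_0K^{-s/d}.$$
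For small $c_0$ these densities belong to $\Sigma$, and $|\xi_{jz}/y_j|\le1/2$.

The cell probabilities are at most $1/K$ and do not depend on $\xi$. Nor does the law outside $Q$. We may therefore condition on the cell of every observation.

Our priors split the coefficients into independent *units*, each consisting of one cell and a set of groups. Suppose that a unit contains $H$ observations. Their joint density relative to the uniform law is
$$\sum_S m_S\prod_{x\in S}\psi_z(x),\qquad m_S=\mathbb E\prod_{x\in S}\frac{\xi_{j(x)z}}{y_{j(x)}}.$$
Here $S$ runs over subsets of these observations, and $j(x)$ is the group of $x$. This density is at least $2^{-H}$, and the products $\prod_{x\in S}\psi_z(x)$ are orthogonal with norm at most one. Bounding the Kullback–Leibler divergence by the $\chi^2$ divergence in each unit, we obtain for two priors with the same units
$$\mathrm{KL}\le\sum_{\text{units}}\mathbb E\Big[2^H\sum_S(m_S-m'_S)^2\Big]. \tag{10}$$

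There are at most $\binom Hm2^H$ subsets of size at least $m$. Also, if $H$ is a sum of independent Bernoulli variables with $\mathbb EH\le1$, then
$$\mathbb E\Big[\binom Hm4^H\Big]\le e^3(4\,\mathbb EH)^m/m!. \tag{11}$$

Finally, put $K_m(N)=(NT^m)^{d/(2ms+(m-1)d)}$, so that
$$\varepsilon_m(N)=K_m(N)^{-ms/d},\qquad \varepsilon_m(N)^2=\frac1{NT}\Big(\frac{K_m(N)}T\Big)^{m-1}. \tag{12}$$

### 5.4 Independent Bumps: The Term of Order $m$

Consider a divergence of Rényi type. We treat two cases together:

- $\Theta\in\{\Lambda,\bar\Delta\}$, with $N=n$ and $\mathcal I=\mathcal C_0$.
- $\Theta=\Gamma_{ii}$, with $N=1$ and $\mathcal I=\{i\}\subset\mathcal C_0$. The coefficients of the other groups in $\mathcal C_0$ are fixed arbitrarily in $[-\eta,\eta]$.

Groups outside $\mathcal C_0$ are not perturbed. In both cases $|\mathcal I|\asymp N$, and $\Theta$ is regular with $N_1=N$.

In view of Section 5.2, we only need to consider $m\ge2$ with $\varepsilon_m(N)\ge\varepsilon_1(N)$. By (12) this means $K_m(N)\ge T$. It implies $T^{2ms/d}\le NT$, so $m$ is bounded by a constant. Let $K$ be the smallest $d$th power of an integer with $K\ge K_m(N)$.

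**Lemma 11** (Effect of one bump). *There is a sign $\iota\in\{\pm1\}$ such that, for all $i\in\mathcal I$, all cells $z$ and all coefficients in $[-\eta,\eta]$,*
$$\Big|\frac{\partial\Theta}{\partial\xi_{iz}}\Big|\le\frac C{NK},\qquad \iota\,\frac{\partial^m\Theta}{\partial\xi_{iz}^m}\ge\frac c{NK}.$$

*Proof.* The entry $A_e$ depends on $\xi_{iz}$ only if $e\ni i$, and its derivatives of positive order are $O(1/K)$. With (2), this gives the first bound. It also gives
$$\frac{\partial^m\Theta}{\partial\xi_{iz}^m}=\sum_{e\ni i}\partial_eF\cdot\frac{\partial^mA_e}{\partial\xi_{iz}^m}+O\Big(\frac1{NK^2}\Big).$$
By (2) with $k=1,2$, evaluating the sum at the base configuration changes it by $O(\eta/(NK))$.

Since $A_{ii}=1$ identically, at the base configuration the sum is the directional derivative of $\Theta$ considered in Lemma 10, with
$$w_j=-\Big(\int\psi_z^m\Big)\Big[h'(A_{ij})\,(\alpha)_m\,y_*^{\alpha-m}y_j^{1-\alpha}+h'(A_{ji})\,(1-\alpha)_m\,y_*^{1-\alpha-m}y_j^{\alpha}\Big],\quad j\ne i.$$
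Here $(\beta)_m=\beta(\beta-1)\cdots(\beta-m+1)$. Both falling factorials are nonzero and have sign $(-1)^{m-1}$.

For $j\in\mathcal C_0$ we have $y_j=y_*<1$ and $A_{ij}=A_{ji}=1$. For other $j$ we have $y_j=1$ and $A_{ij},A_{ji}\le1$. As $h'$ is positive and nonincreasing, the vector $(-1)^mw$ satisfies $\bar w_0\ge0$ and $\bar w_1-\bar w_0\ge c/K$. Lemma 10 now gives the second bound with $\iota=(-1)^m$, because $\eta\to0$ and $K\to\infty$. ∎

Let $P_m$ be the Legendre polynomial, and let $\nu_\pm$ have densities $(1\pm P_m)/2$ on $[-1,1]$. Rodrigues' formula gives
$$\int u\,d(\nu_+-\nu_-)=\frac1{2^mm!}\int_{-1}^1u^{(m)}(x)(1-x^2)^m\,dx. \tag{13}$$
In particular, $\nu_+$ and $\nu_-$ have the same moments of order below $m$. Under our two priors, the variables $\xi_{iz}/\eta$ with $i\in\mathcal I$ are i.i.d. from $\nu_+$ or from $\nu_-$.

*Separation.* Change the laws of the $|\mathcal I|K$ coefficients from $\nu_-$ to $\nu_+$ one at a time. By (13) and Lemma 11, each change moves the mean of $\Theta$ by at least $c\eta^m/(NK)$, always in the same direction. So the two means differ by at least $c\eta^m\asymp\varepsilon_m(N)$.

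*Concentration.* By the Efron–Stein inequality and Lemma 11, under either prior
$$\operatorname{Var}\Theta\le\frac{C\eta^2}{NK}\le C\eta^2\varepsilon_1(N)^2=o\big(\varepsilon_m(N)^2\big).$$

*Closeness.* A unit is one group and one cell, so $\mathbb EH\le T/K\le1$. We have $m_S=m'_S$ for $|S|<m$, and $|m_S-m'_S|\le C\eta^m$ otherwise. By (10), (11) and $K\ge K_m(N)$,
$$\mathrm{KL}\le CNK\,\eta^{2m}(T/K)^m\le Cc_0^{2m}.$$

This proves that $\mathcal R(\Lambda)$ and $\mathcal R(\bar\Delta)$ are at least $c\varepsilon(n)$.

For the coordinates, draw the variables $\xi_{iz}/\eta$ of each $i\in\mathcal C_0$ from $\nu_{\zeta_i}$. After revealing the coefficients of all other groups, the case $N=1$ applies to $\Gamma_{ii}$. Hence $\mathcal R(Z)\ge c\varepsilon(1)$.

For $\bar\Delta$ under the $L_2$ divergence, Lemma 11 holds with $m=2$ and $N=n$, since $\partial^2\bar\Delta/\partial\xi_{iz}^2=4(n-1)n^{-2}\int\psi_z^2$. The same argument gives $\mathcal R(\bar\Delta)\ge c\varepsilon_2(n)$.

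### 5.5 Shared Bumps: The Remaining $L_2$ Terms

Let $b=\eta\sum_z\sigma_z\psi_z$, where the $\sigma_z$ are independent fair signs. Then $\tau\doteq\|b\|_2^2\asymp\eta^2$ is nonrandom, and $b$ is orthogonal to every $p_k$. A unit is now one cell together with all groups.

*Embedded variance.* We may assume $\varepsilon_2(n^2)\ge\varepsilon_1(n)$. By (12) this means $K_2(n^2)\ge nT$. Let $K$ be the smallest $d$th power with $K\ge K_2(n^2)$.

Compare the base configuration with the one in which $b$ is added to every density in $\mathcal C_0$. Both consist of $r+1$ distinct points of $L_2$, so in both $B$ is positive semidefinite of rank at most $r$, and $\Lambda=\bar\Delta/2$. The two values of $\Lambda$ differ by $n_0(n-n_0)\tau/n^2\asymp\varepsilon_2(n^2)$. Only sets with $|S|\ge2$ contribute to (10), so
$$\mathrm{KL}\le CK\eta^4(nT/K)^2\le Cc_0^4.$$
Hence $\mathcal R(\Lambda)\ge c\varepsilon_2(n^2)=c(nT)^{-4s/(4s+d)}$.

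*Coordinates.* We may assume $\varepsilon_2(n)\ge T^{-1/2}$. By (12) this means $K_2(n)\ge nT$. Let $K$ be the smallest $d$th power with $K\ge K_2(n)$. Add $\zeta_ib$ to the density of each $i\in\mathcal C_0$, and add $8b$ to all other densities. The matrix $\Delta$ then depends on $\zeta$ but not on the signs $\sigma_z$.

Fix $i\in\mathcal C_0$ and reveal the other $\zeta_j$. Changing $\zeta_i$ from $1$ to $-1$ changes $\Delta_{ij}$ by $4\tau\zeta_j$ for $j\in\mathcal C_0\setminus\{i\}$, and by $32\tau$ for $j\notin\mathcal C_0$. Thus $|\bar w_0|\le4\tau$ and $\bar w_1=32\tau$, and the bound in Lemma 10 is at least $\tau$. Both matrices are within $O(\tau)$ of the base matrix entrywise. By Lemma 9, $\Gamma_{ii}$ changes by at least $\tau-O(\tau^2)\asymp\varepsilon_2(n)$.

A set $S$ contributes to (10) only if its size is even and it contains an odd number of observations from group $i$. It must then contain an observation from group $i$ and one from another group. Let $H_i$ and $H'$ count the two kinds of observations in a cell. They are independent, so (11) gives
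$$\mathrm{KL}\le CK\eta^4\,\mathbb E\big[H_iH'4^{H_i+H'}\big]\le CK\eta^4\cdot\frac TK\cdot\frac{nT}K\le Cc_0^4.$$
Hence $\mathcal R(Z)\ge c\varepsilon_2(n)$. This completes the proofs of Theorems 5 and 6. ∎

## 6 Discussion and Conclusion

We determined the sample complexity of classical MDS for Hölder densities bounded away from zero, under an eigengap condition. For the coordinates to have a small error $\epsilon$, the necessary and sufficient group size is
$$T\asymp\epsilon^{-2}+\frac{\epsilon^{-1-d/(4s)}}{\sqrt n}\quad(L_2),\qquad\qquad T\asymp\epsilon^{-2}+\epsilon^{-1-d/(4s)}\quad(\text{Rényi type}).$$

The two divergences agree up to constant factors on $\Sigma$, yet their embeddings behave differently. Once the principal axes are fixed, an $L_2$ coordinate is linear in the density of its group, and all groups help to learn the axes. A Rényi coordinate also depends on the energy of the fine oscillations of its own density, about which the other groups may carry no information.

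The embedded variance and the average divergence pool all groups, so they can be estimated more accurately. At that accuracy, higher moments of the fine oscillations begin to matter for divergences of Rényi type. In our lower bounds the $m$th moment is visible only through $m$ nearby observations from one group. This is the source of the infinite sequence of phases.

Several questions remain open. Theorems 4 and 6 require $n$ to be at most polynomial in $T$, and we do not know the rates of Theorem 6 beyond this range. The estimator (5) uses the smoothness $s$ and was designed for its rate, not its running time. It would be useful to know whether a nearest neighbor method can match it. Theorem 4 applies to any learning method whose output is a regular function of the divergence matrix, but we proved matching lower bounds only for the three MDS quantities. Methods based on shortest paths or neighbor ranks are not smooth and will need other arguments.
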